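# How Large a Buffer Does Fair Subset Selection from Data Streams Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a monotone submodular function over a stream of $n$ items from $l$ disjoint groups, where a solution of size $k$ must contain a prescribed number of items from each group. Wang, Fabbri, and Mathioudakis obtained a $(\frac12-\varepsilon)$-approximation using either $O(\frac1\varepsilon\log\frac k\varepsilon)$ passes, or one pass and a buffer that may hold the whole stream. Other single-pass algorithms either use memory exponential in $k$ or have a smaller ratio.

We determine the memory that a $(\frac12-\varepsilon)$-approximation needs in one pass, up to a logarithmic factor in the exponent. First, for every fixed $\varepsilon$, we give a deterministic single-pass $(\frac12-\varepsilon)$-approximation that stores $k\cdot2^{O(l\log l)}$ items. For a fixed number of groups, this is the optimal ratio with $O(k)$ items. Next, we extend the algorithm to any fixed number $p$ of passes, with ratio $1-(\frac p{p+1})^p-\varepsilon$ and a memory bound of the same form. Finally, we prove that every randomized single-pass $0.49$-approximation needs $k\cdot2^{\Omega(l)}$ memory.

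## 1 Introduction

Many summarization tasks ask for $k$ items that maximize a monotone submodular utility. When the items belong to demographic groups $V_1,\dots,V_l$, a fair summary should contain a prescribed number $k_i$ of items from each group $V_i$. This is the *fair submodular maximization* (FSM) problem, and its constraint is a partition matroid. Offline, the greedy algorithm is $\frac12$-approximate [9] and continuous greedy is $(1-\frac1e)$-approximate [3]. Both need repeated access to the data.

Wang, Fabbri, and Mathioudakis [18] gave two $(\frac12-\varepsilon)$-approximation algorithms for FSM in data streams. The first stores $O(k)$ items and makes $O(\frac1\varepsilon\log\frac k\varepsilon)$ passes. The second makes one pass but may buffer $\Theta(n)$ items, and it loses its guarantee when the buffer is truncated. It is therefore natural to ask how much memory this ratio requires in one pass.

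Known results address this question in terms of $k$ alone. Memory exponential in $k$ is sufficient [5, 11]. With $O(k)$ items, the best ratio is $0.3178$ [7], and Hajiaghayi, Mittal, and Monemizadeh [10] recently proved that $k\operatorname{polylog}(n)$ bits cannot give more. Their hard instances, however, have $l=k$ groups. A sensitive attribute usually defines only a few groups, even when the summary is large.

In this paper, we show that the exponential cost depends on the number of groups and not on the size of the summary. Our contributions are as follows.

- We give a deterministic single-pass $(\frac12-\varepsilon)$-approximation that stores $k\cdot(l/\varepsilon)^{O(l/\varepsilon^5)}$ items. For fixed $l$ and $\varepsilon$, it combines the memory of the first algorithm of [18] with the single pass of the second. The ratio $\frac12$ is optimal even for $l=1$ [8]. (Sections 4.1 and 4.2)
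- We give a deterministic $p$-pass algorithm with ratio $1-(\frac p{p+1})^p-\varepsilon$. For fixed $l$, $p$, and $\varepsilon$, it stores $O(k)$ items. Two passes give $\frac59-\varepsilon$, and $\lceil\frac1{5\varepsilon}\rceil$ passes give $1-\frac1e-\varepsilon$. (Section 4.3)
- We prove that a single-pass $0.49$-approximation needs $k\cdot2^{\Omega(l)}$ memory, even with randomization and unlimited time. (Section 5)

The table compares these results with earlier ones. The exponents in its last three rows treat $p$ and $\varepsilon$ as constants and assume $l\ge2$.

| Reference | Passes | Ratio | Items stored |
|---|---|---|---|
| [18] | $O(\frac1\varepsilon\log\frac k\varepsilon)$ | $\frac12-\varepsilon$ | $O(k)$ |
| [18] | 1 | $\frac12-\varepsilon$ | $O(n)$ |
| [5, 11] | 1 | $\frac12-\varepsilon$ | exponential in $k$ |
| [7] | 1 | $0.3178$ | $O(k)$ |
| [10] | $1000/\varepsilon$ | $1-\frac1e-\varepsilon$ | $3k+1$ |
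| Theorems 1 and 2 | 1 | $\frac12-\varepsilon$ | $k\cdot2^{O(l\log l)}$ |
| Theorems 3 and 4 | $p$ | $1-(\frac p{p+1})^p-\varepsilon$ | $k\cdot2^{O(l\log l)}$ |
| Theorem 5 (lower bound) | 1 | $0.49$ | at least $k\cdot2^{\Omega(l)}$ |

## 2 Related Work

The first relevant line of research concerns *a cardinality constraint*, which is the case $l=1$. Badanidiyuru et al. [1] obtained $\frac12-\varepsilon$ in one pass by thresholding, and Kazemi et al. [13] reduced the memory to $O(k/\varepsilon)$ items. Feldman et al. [8] proved that, for large enough $k$, a single-pass ratio of $\frac12+\varepsilon$ requires $\Omega(\varepsilon n/k^3)$ memory. Norouzi-Fard et al. [15] obtained $1-(\frac p{p+1})^p-\varepsilon$ in $p$ passes. We extend these ratios to every fixed number of groups.

A second line concerns *matroid constraints*. Chakrabarti and Kale [4] gave a single-pass $\frac14$-approximation, and Huang, Thiery, and Ward [12] reached $\frac12-\varepsilon$ in $O(1/\varepsilon)$ passes. Feldman et al. [7] obtained $0.3178$ in one pass and $1-\frac1e-\varepsilon$ in $O(\varepsilon^{-3})$ passes. Besides the single-pass hardness mentioned above, Hajiaghayi et al. [10] showed that $\Theta(1/\varepsilon)$ passes are necessary and sufficient for $1-\frac1e-\varepsilon$. Fewer passes suffice under random arrival order [2], which we do not assume.

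The closest algorithm to ours is that of Huang, Kakimura, Mauras, and Yoshida [11]. It reaches the ratio $\frac12$, up to $\varepsilon$, in one pass by branching on guesses about individual optimal items, so its memory is exponential in $k$. We also guess marginal gains of optimal items. The new point is that $\operatorname{poly}(1/\varepsilon)$ guesses per group suffice, each from a range whose size does not depend on $k$.

A third line concerns *group constraints*. For maximum coverage, McGregor and Vu [14] used group-dependent thresholds to obtain $\frac1{l+1}-\varepsilon$ in one pass. El Halabi et al. [5] allowed lower and upper bounds for each group, and obtained $\frac14$ with $O(k)$ memory and $\frac12$ with memory exponential in $k$. Fairness combined with a further matroid constraint is studied in [6].

## 3 Problem Definition

Let $V$ be a set of $n$ items, partitioned into groups $V_1,\dots,V_l$. Let $f:2^V\to\mathbb R_{\ge0}$ be monotone and submodular, and write $\Delta_f(v|S)=f(S\cup\{v\})-f(S)$. Thus $\Delta_f(v|S)$ is nonnegative, is nonincreasing in $S$, and is zero for $v\in S$. We assume $f(\varnothing)=0$, since a ratio for $f-f(\varnothing)$ implies the same ratio for $f$.

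Given positive integer budgets $k_i\le|V_i|$ with sum $k$, the FSM problem is to find a set attaining

$$\mathtt{OPT}=\max\{f(S): |S\cap V_i|=k_i\text{ for all }i\in[l]\}.$$

We call $S$ *feasible* if $|S\cap V_i|\le k_i$ for all $i$. Our algorithms keep the first $k_i$ items of each group and use them to *pad* a feasible set to the exact budgets. Padding does not decrease $f$, so it is enough to find a good feasible set. We assume $\mathtt{OPT}>0$, since otherwise every solution is optimal.

The items arrive in an adversarial order, which may differ between passes. Our algorithms evaluate $f$ through a value oracle, and only on stored items and the current item. They use one earlier result as a subroutine.

**Fact 1 (Chakrabarti and Kale [4]).** *There is a deterministic single-pass algorithm that stores $O(k)$ items and makes $O(1)$ value queries per item. After every prefix of the stream, it holds a feasible set whose value is at least $\frac14$ of the value of any feasible subset of that prefix.*

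For a set $O$ with an arbitrary fixed order, let $O_{<o}$ be the set of items that precede $o$. We will use the telescoping identity

$$\sum_{o\in O}\Delta_f(o\,|\,S\cup O_{<o})=f(S\cup O)-f(S).\tag{1}$$

## 4 Our Algorithms

We first describe a thresholding procedure in which the threshold of each group follows a *schedule*. We show that a small family of schedules always contains a good one. The single-pass algorithm runs all schedules of this family in parallel. The multi-pass algorithm does the same in every pass, with a $\frac1p$ share of the budget.

### 4.1 Thresholding with a Schedule

The idea is to pay for each optimal item with an accepted item of the same group and a similar gain. Suppose that we knew the smallest marginal gain among the unpaid optimal items of a group, and used it as the threshold. Then every accepted item could pay for an optimal item, and no unpaid optimal item would be rejected.

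This threshold changes too often to be guessed, so we modify it in two ways. We replace the minimum by a low quantile, which can be tracked with few changes. We also measure time by the value of the current solution, so that a coarse clock is enough to say when the changes occur.

We state the procedure in a form that serves both algorithms. Each item of the stream belongs to one of $h$ *bins*, and bin $i$ has an integer capacity $c_i\ge1$. A set *fits* if it respects all capacities. The objective $g$ is defined on the sets that fit, and $g(\varnothing)=0$. In the single-pass algorithm, the bins are the groups and $g=f$.

Fix a scale $\Lambda>0$ and an accuracy $\eta$ such that $1/\eta\ge10$ is an integer. Define

$$E=\frac h{\eta^5},\qquad H=\Big\lceil\log_{1+\eta}\frac h{\eta^2}\Big\rceil,\qquad \tau_{i,j}=(1+\eta)^j\,\frac{\eta\Lambda}{hc_i}\quad(j=0,1,2,\dots).$$

A *schedule* $\sigma$ assigns to each bin $i$ a sequence of levels $\sigma_i(0),\dots,\sigma_i(E)\in\{0,\dots,H\}$ that changes value at most $\eta^{-5}$ times. Such a sequence is determined by its first level and its changes. Hence the set $\Sigma$ of schedules satisfies

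$$|\Sigma|\le\big((E+1)(H+1)\big)^{h(\eta^{-5}+1)}=(h/\eta)^{O(h/\eta^5)}.\tag{2}$$

This bound does not depend on the capacities.

> **Algorithm 1: Scan$(g,\Lambda,\sigma)$**
>
> 1. Set $S\gets\varnothing$.
> 2. For each arriving item $v$, with bin $i$:
>    - Read the clock $t\gets\min\{E,\lfloor E\,g(S)/\Lambda\rfloor\}$.
>    - If bin $i$ is not full in $S$ and $\Delta_g(v|S)\ge\tau_{i,\sigma_i(t)}$, add $v$ to $S$.
> 3. Return $S$.

We compare the output with a *witness*, which the algorithm does not know. For each bin $i$, a witness specifies:

- an integer $m_i\ge1$, where either $m_i=1$ or $c_i\ge\eta^{-3}$;
- a set $O_i$ of at most $m_ic_i$ items of bin $i$ that appear in the stream;
- weights $w(o|S)$ for all $o\in O_i$ and all sets $S$ that fit.

Put $W_i(S)=\frac1{m_i}\sum_{o\in O_i}w(o|S)$ and $W(S)=\sum_iW_i(S)$. For all sets $S\subseteq S'$ that fit, we require:

- **(W1)** $0\le w(o|S')\le w(o|S)$.
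- **(W2)** $w(o|S)\le\Delta_g(o|S)$ whenever the bin of $o$ is not full in $S$.
- **(W3)** $W(S)-W(S')\le g(S')-g(S)$.
- **(W4)** $W(\varnothing)\le\Lambda$ and $g(S)\le\Lambda$.

Only the multi-pass algorithm needs $m_i>1$.

**Lemma 1.** *For every stream and every witness, there is a schedule $\sigma\in\Sigma$ for which Algorithm 1 returns a set $S$ with $g(S)\ge W(S)-19\eta\Lambda$.*

*Proof.* Divide a run into *epochs*. An epoch begins at the start of the stream, and immediately after each acceptance that changes the clock. If an epoch begins with the set $S_0$, then by (W4) every item arriving in it sees a set $S$ with

$$g(S)-g(S_0)<\Lambda/E.\tag{3}$$

We choose the levels at the beginning of each epoch, using the witness and the run so far. The clock never decreases, so each clock value belongs to at most one epoch. For clock values without an epoch, we repeat the preceding levels. This defines sequences $\sigma_i$ under which Algorithm 1 reproduces the run.

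Let $A_i=\max\{W_i(\varnothing),\Lambda/h\}$. Then $A_i\le\Lambda$ and $\sum_iA_i\le2\Lambda$. In Steps 1 to 4 we fix a bin $i$, write $c,m,A,\tau_j$ for $c_i,m_i,A_i,\tau_{i,j}$, and put $b=\lceil\eta^3c\rceil$.

*Step 1: choosing the levels.* Let $j^-$ be the largest $j$ with $\tau_j\le\eta A/c$. Let $j^+$ be the smallest $j$ with $\tau_j\ge A/(\eta c)$. Then $0\le j^-<j^+\le H$ and, as $\eta\le\frac1{10}$,

$$\tau_{j^+}<\frac{(1+\eta)A}{\eta c},\qquad j^+-j^-+1<3+\log_{1+\eta}\eta^{-2}\le0.6\,\eta^{-2}.\tag{4}$$

We maintain a set $U\subseteq O_i$ of *pending* items. Initially, $U$ consists of the $m(c-\lfloor\eta c\rfloor)$ items with the largest weights $w(o|\varnothing)$, or all of $O_i$ if it has fewer items. The omitted items are the lightest ones and form at most an $\eta$ fraction of $O_i$. By (W1), they contribute at most $\eta A$ to $W_i$ at all times.

At any moment, let $\nu(j)$ be the number of pending items whose current weight is below $\tau_j$. At the beginning of every epoch, we ensure that the level $j\in[j^-,j^+]$ satisfies

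- **(a)** $j=j^+$ or $\nu(j+2)\ge mb$;
- **(b)** $j=j^-$ or $\nu(j+1)<m(2b-1)$.

If the previous level satisfies both conditions, we keep it. Otherwise, and also in the first epoch, we *reset* the level to the smallest $j\in[j^-,j^+]$ such that $j=j^+$ or $\nu(j+2)\ge m(2b-1)$. This level satisfies (a) because $2b-1\ge b$, and it satisfies (b) by minimality.

Whenever the bin accepts an item at a level $j<j^+$, we remove from $U$ exactly $m$ items of weight below $\tau_{j+2}$. We say that the accepted item *pays* for them. Acceptances at level $j^+$ remove nothing.

These removals are always possible. If the bin accepts $a\ge1$ items in an epoch, then (3), applied when the last of them arrives, gives

$$a-1<\frac{\Lambda}{E\tau_0}=\eta^4c\le b.$$

Thus $a\le b$. Condition (a) supplies $mb$ suitable pending items, and they remain suitable by (W1).

*Step 2: the level changes at most $\eta^{-5}$ times.* If (b) fails at level $j$, then $j-1$ qualifies in the reset, so the level decreases.

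If (a) fails at level $j$, then $j<j^+$ and $\nu(j+2)<mb$. At the previous reset, we had $\nu(j+2)\ge m(2b-1)$. Weights never increase, so $\nu(j+2)$ decreases only through payments, by $m$ per acceptance. The bin has therefore accepted at least $b$ items since that reset.

Hence (a) fails at most $c/b\le\eta^{-3}$ times, and all other changes are decreases. By (4), the number of changes is at most $(\eta^{-3}+1)(j^+-j^-+1)\le\eta^{-5}$. This holds for every bin, so $\sigma\in\Sigma$.

*Step 3: few pending items are below the threshold.* We claim that whenever an item arrives and the level is $j>j^-$,

$$\nu(j)\le5m\eta^3c.\tag{5}$$

By (b), at most $m(2b-1)-1$ pending items had weight below $\tau_{j+1}$ when the epoch began. Every other item counted by $\nu(j)$ has since lost weight more than $\tau_{j+1}-\tau_j\ge\eta\tau_0$. By (W1), (W3), and (3), the items of $O_i$ have lost total weight less than $m\Lambda/E$. The number of these other items is therefore less than

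$$\frac{m\Lambda}{E\eta\tau_0}=m\eta^3c\le mb.$$

Altogether, $\nu(j)\le m(3b-1)-2$. If $m=1$, this bound is $3(b-1)<3\eta^3c$. Otherwise $\eta^3c\ge1$, and the bound is at most $m(3\eta^3c+2)\le5m\eta^3c$. This proves (5).

*Step 4: accounting for one bin.* Let $S$ be the final set. Let $G_i$ be the sum of the marginal gains, at acceptance, of the items accepted in bin $i$. We show that

$$W_i(S)\le(1+\eta)^2G_i+8.05\,\eta A.\tag{6}$$

First suppose that the bin is full in $S$ and some item is still pending. Then fewer than $c-\lfloor\eta c\rfloor$ accepted items have paid. So at least $\lfloor\eta c\rfloor+1>\eta c$ items were accepted at level $j^+$. Hence $G_i\ge A\ge W_i(S)$, and (6) holds.

Otherwise, no item is pending at the end, or the bin is never full. The initially omitted items contribute at most $\eta A$ to $W_i(S)$. An item accepted at level $j<j^+$ has gain at least $\tau_j$ and pays for $m$ items of weight below $(1+\eta)^2\tau_j$. The paid items therefore contribute at most $(1+\eta)^2G_i$.

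It remains to bound the items still pending when the bin is never full. Those that lie in $S$ have final weight zero by (W2). Each of the others was rejected at some level $j$. By (W1) and (W2), its weight has been below $\tau_j$ ever since.

Those rejected at level $j^-$ contribute at most $c\tau_{j^-}\le\eta A$. For $j>j^-$, consider the arrival of the last item that is rejected at level $j$ and is still pending at the end. At that moment, $\nu(j)$ counts all such items. By (5) and (4), the levels above $j^-$ contribute at most

$$5\eta^3c\sum_{j\le j^+}\tau_j\le5\eta^3c\cdot\frac{1+\eta}\eta\,\tau_{j^+}\le5(1+\eta)^2\eta A\le6.05\,\eta A.$$

Adding the four contributions gives (6).

Finally, we sum (6) over the bins. Since $\sum_iG_i=g(S)\le\Lambda$,

$$W(S)\le(1+\eta)^2g(S)+16.1\,\eta\Lambda\le g(S)+19\eta\Lambda.\qquad\square$$

### 4.2 Single-Pass Streaming Algorithm

Lemma 1 is useful when $\Lambda$ is within a constant factor of $\mathtt{OPT}$. As in [13, 18], we keep a few guesses near a running lower bound. Let $\mathtt{LB}$ be the largest value attained so far by the algorithm of Fact 1. A scale is *active* if it is an integer power of two in $[4\mathtt{LB},4\mathtt{LB}/\eta]$. Algorithm 2 maintains one candidate solution for each active scale and each schedule.

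> **Algorithm 2: One-Pass Scheduled Selection**
>
> **Input:** the stream, budgets $k_1,\dots,k_l$, and $\varepsilon\in(0,\frac12)$.
>
> 1. Set $\eta\gets1/\lceil80/\varepsilon\rceil$. Use the groups as bins, with $c_i=k_i$.
> 2. For each arriving item $v$:
>    - Update $\mathtt{LB}$ and the padding items.
>    - Discard the runs whose scale is no longer active.
>    - Start Scan$(f,\Lambda,\sigma)$ for every newly active scale $\Lambda$ and every $\sigma\in\Sigma$.
>    - Give $v$ to every run.
> 3. Pad the candidate of largest value and return it.

The next lemma shows that starting a run late loses little.

**Lemma 2.** *Let $\Lambda^*$ be the smallest scale active at the end of the pass. Then $\mathtt{OPT}\le\Lambda^*<8\,\mathtt{OPT}$. The runs with scale $\Lambda^*$ see a suffix of the stream that contains a feasible set $O$ with $f(O)\ge\mathtt{OPT}-\eta\Lambda^*$.*

*Proof.* At the end, $\mathtt{OPT}/4\le\mathtt{LB}\le\mathtt{OPT}$ and $4\mathtt{LB}\le\Lambda^*<8\mathtt{LB}$. This gives the first claim.

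Since $\mathtt{LB}$ never decreases, $\Lambda^*$ is active from the first item whose update makes $4\mathtt{LB}\ge\eta\Lambda^*$. By Fact 1, every feasible set of earlier items has value less than $\eta\Lambda^*$. Let $O$ be an optimal solution with these earlier items removed. Subadditivity of $f$ gives the second claim. $\square$

We now state the approximation ratio and then the complexity.

**Theorem 1.** *Algorithm 2 is a deterministic $(\frac12-\varepsilon)$-approximation algorithm for FSM.*

*Proof.* Take $\Lambda=\Lambda^*$ and $O$ from Lemma 2. Define a witness by $m_i=1$, $O_i=O\cap V_i$, and

$$w(o|S)=\Delta_f(o\,|\,S\cup O_{<o}).$$

Conditions (W1) and (W2) follow from monotonicity and submodularity. By (1), $W(S)=f(S\cup O)-f(S)$, so (W3) follows from $f(S\cup O)\le f(S'\cup O)$. Condition (W4) holds because feasible sets have value at most $\mathtt{OPT}\le\Lambda$.

By Lemma 1, some candidate $S$ satisfies

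$$2f(S)\ge f(S\cup O)-19\eta\Lambda\ge\mathtt{OPT}-20\eta\Lambda\ge(1-160\eta)\,\mathtt{OPT}.$$

The claim follows from $80\eta\le\varepsilon$. $\square$

**Theorem 2.** *Algorithm 2 makes one pass and stores $k\cdot(l/\varepsilon)^{O(l/\varepsilon^5)}$ items and numbers. It makes $(l/\varepsilon)^{O(l/\varepsilon^5)}$ value queries per item.*

*Proof.* At most $1+\log_2(1/\eta)$ scales are active at a time. Each has $|\Sigma|$ runs, which is bounded by (2) with $h=l$. A run stores its schedule, its value, and at most $k$ items, and it makes at most one query per arrival. Padding and Fact 1 add $O(k)$ items and $O(1)$ queries per arrival. $\square$

### 4.3 Multi-Pass Streaming Algorithm

With $p$ passes, each pass spends a $\frac1p$ share of every budget. Large budgets can simply be divided. A small budget is split into single slots, and each pass proposes an item for each slot. The slot then takes the proposal of a random pass. Such random labels are used in [16] and are closely related to continuous greedy [3]. Here the number of slots is independent of $k$, so we can enumerate the labels and remain deterministic.

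Set $\eta=1/\lceil168p/\varepsilon\rceil$. Call group $i$ *large* if $k_i\ge p\eta^{-3}$, and *small* otherwise.

- A large group forms one bin, of capacity $\lfloor k_i/p\rfloor\ge\eta^{-3}$.
- A small group forms $k_i$ *unit bins*, each of capacity one. Every item of the group is presented to Algorithm 1 as $k_i$ consecutive copies, one for each of these bins.

There are $h\le lp\eta^{-3}$ bins. Give each unit bin $\beta$ an independent uniform label $z_\beta\in[p]$.

For sets $S^1,\dots,S^t$ that fit, with $t\le p$, define a random set $Z(S^1,\dots,S^t)\subseteq V$ as follows. It contains all their items from large groups. For each unit bin $\beta$ with $z_\beta\le t$, it also contains the item that $S^{z_\beta}$ holds in $\beta$, if there is one. This set is feasible for every choice of labels. Put

$$F(S^1,\dots,S^t)=\mathbb E\,f\big(Z(S^1,\dots,S^t)\big),$$

with value zero for the empty sequence. We can compute $F$ exactly with at most $p^h$ queries.

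> **Algorithm 3: Multi-Pass Scheduled Selection**
>
> **Input:** the stream, budgets $k_1,\dots,k_l$, an integer $p\ge1$, and $\varepsilon\in(0,\frac12)$.
>
> 1. In pass 1, execute line 2 of Algorithm 2 with the bins and accuracy above and the objective $g(X)=F(X)$. Keep the outputs $S^1$ of the runs with scale $\Lambda^*$.
> 2. In pass $t=2,\dots,p$, for every stored sequence $(S^1,\dots,S^{t-1})$ and every $\sigma\in\Sigma$ in parallel:
>    - Define $g(X)=F(S^1,\dots,S^{t-1},X)-F(S^1,\dots,S^{t-1})$.
>    - Compute $S^t\gets$ Scan$(g,\Lambda^*,\sigma)$ and store $(S^1,\dots,S^t)$.
> 3. Among all stored sequences of length $p$ and all labels, find the set $Z(S^1,\dots,S^p)$ of largest value. Pad it and return it.

**Theorem 3.** *Algorithm 3 is a deterministic $\big(1-(\frac p{p+1})^p-\varepsilon\big)$-approximation algorithm for FSM.*

*Proof.* Let $\Lambda=\Lambda^*$ and start with the set $O$ of Lemma 2. Give each $o\in O$ the score $\Delta_f(o|O_{<o})$. In each large group, keep only the $p\lfloor k_i/p\rfloor$ items of $O$ with the highest scores, or all of them if there are fewer. This removes at most a $p/k_i\le\eta^3$ fraction of the group's total score. By submodularity, the value of the remaining set is at least its total score. Calling this set $O$ again, we have

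$$f(O)\ge(1-\eta^3)(\mathtt{OPT}-\eta\Lambda)\ge\mathtt{OPT}-2\eta\Lambda.$$

Fix a stored sequence $(S^1,\dots,S^{t-1})$, which is empty when $t=1$. Write $Z_X=Z(S^1,\dots,S^{t-1},X)$ and

$$u(o|X)=\mathbb E\,\Delta_f(o\,|\,Z_X\cup O_{<o}).$$

We define a witness for pass $t$. The bin of a large group $i$ receives the set $O\cap V_i$, with $m=p$ and $w=u$. For a small group, assign its items in $O$ to distinct unit bins. Each unit bin receives its copy of the assigned item, if any, with $m=1$ and $w=u/p$. By (1),

$$W(X)=\frac1p\,\mathbb E\big[f(Z_X\cup O)-f(Z_X)\big].$$

For fixed labels, $Z_X$ grows with $X$. This gives (W1). It also gives $W(X)-W(X')\le\frac1p(g(X')-g(X))$ and $g(X')\ge g(X)$ for $X\subseteq X'$, and hence (W3). Condition (W4) holds because $O$ and $Z_X$ are feasible.

For a large group, (W2) follows from $\Delta_g(o|X)=\mathbb E\,\Delta_f(o|Z_X)\ge u(o|X)$. Now let $\beta$ be a unit bin that is empty in $X$. Let $Z_X^{-\beta}\subseteq Z_X$ be the set contributed by the other bins. It is independent of $z_\beta$, and it equals $Z_X$ when $z_\beta=t$. The copy of $o$ in $\beta$ therefore has marginal gain

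$$\frac1p\,\mathbb E\,\Delta_f\big(o\,|\,Z_X^{-\beta}\big)\ge\frac1p\,u(o|X),$$

which is (W2).

We apply Lemma 1 in each pass to choose the next set of the sequence. Writing $F_t=F(S^1,\dots,S^t)$, we obtain a stored sequence with

$$F_t-F_{t-1}\ge\frac1p\big(f(O)-F_t\big)-19\eta\Lambda\qquad(t=1,\dots,p).$$

Put $Y=f(O)-19p\eta\Lambda\ge\mathtt{OPT}-21p\eta\Lambda$. The last inequality becomes $Y-F_t\le\frac p{p+1}(Y-F_{t-1})$. Since $F_0=0$ and $\Lambda<8\,\mathtt{OPT}$,

$$F_p\ge\Big(1-\big(\tfrac p{p+1}\big)^p\Big)Y\ge\Big(1-\big(\tfrac p{p+1}\big)^p-168p\eta\Big)\mathtt{OPT}.$$

Some choice of labels attains at least the expectation $F_p$, and $168p\eta\le\varepsilon$. $\square$

**Theorem 4.** *Algorithm 3 makes $p$ passes and stores $k\cdot(2l)^{l\cdot\operatorname{poly}(p/\varepsilon)}$ items and numbers. It makes $(2l)^{l\cdot\operatorname{poly}(p/\varepsilon)}$ value queries per item and in post-processing.*

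*Proof.* There are $O(|\Sigma|^p\log\frac1\eta)$ sequences at any time, and each holds at most $pk$ items. An arrival creates at most $h$ copies. Each evaluation of $F$, and the final search for each sequence, takes at most $p^h$ queries. The bounds follow from (2) and $h\le lp\eta^{-3}$. $\square$

The inequality $e\le(1+\frac1p)^{p+1/2}$ gives $(\frac p{p+1})^p\le\frac1e+\frac1{2ep}$. Running Algorithm 3 with $p=\lceil\frac1{5\varepsilon}\rceil$ and error parameter $\varepsilon/20$ thus yields the ratio $1-\frac1e-\varepsilon$.

## 5 A Lower Bound on the Buffer Size

We now show that an exponential dependence on $l$ is necessary in one pass. The algorithm may be randomized and may use unlimited time. It may evaluate $f$ on any set of items that have already arrived, whether or not it has stored them. We measure its memory $M$ in either of two ways.

- In the *item model*, it holds at most $M$ items between arrivals and can output only items that it holds. It may keep unlimited other information.
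- In the *bit model*, its state between arrivals has $M$ bits. Random bits and the current stream position are free. Each item is named by its position and a tag in $[n]$, and outputting an item requires its full name. The oracle refers to positions and reveals nothing about tags.

**Theorem 5.** *There are absolute constants $\gamma>0$ and $l_0$ with the following property. For all $k\ge l\ge l_0$, there are positive budgets $k_1,\dots,k_l$ with sum $k$ such that, in either model, every single-pass algorithm with $\mathbb E f(S)\ge0.49\,\mathtt{OPT}$ on all weighted coverage functions has $M\ge k\cdot2^{\gamma l}$.*

The building block is a chain of sets in which the useful set of each step can be recognized only at the next step. It adapts the nested coverage construction of Feldman et al. [8], and on its own it gives the ratio $\frac12$. As in [10], some groups later receive more valuable items, which makes their earlier items obsolete. We arrange that the choice of these groups carries $\Omega(l)$ bits, which an algorithm would have to anticipate.

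### 5.1 A Chain of Hidden Sets

Let $r=2000$ and $D\ge2$. Consider a random binary array $\xi=(\xi_{s,d})_{s\in[r],d\in[D]}$ with independent entries and

$$\Pr[\xi_{s,d}=1]=q_s:=\frac1{r-s+1}.$$

Let $\Omega$ be its support and $\mu$ its distribution. For a *key* $J\in[D]^r$, define

$$C^J_{s,d}=\{\xi\in\Omega:\ \xi_{s,d}=1\text{ and }\xi_{t,J_t}=0\text{ for all }t<s\}.$$

The sets of step $s$ depend only on $J_1,\dots,J_{s-1}$. We call $C^J_{s,J_s}$ the $s$-th *layer*, and the other sets of step $s$ *decoys*.

**Lemma 3.** *For every key, the following hold.*

1. *Every set $C^J_{s,d}$ has measure $\frac1r$, and the layers partition $\Omega$.*
2. *If one decoy is chosen at each of the steps $1,\dots,u$, their union covers a fraction $\min\{t,u\}/r$ of layer $t$.*
3. *If one decoy is chosen at every step, the decoy of a step $s\le r/2$ covers measure at least $\frac1{4r}$ that no other chosen decoy covers.*

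*Proof.* We have $\prod_{s\le t}(1-q_s)=\frac{r-t}r$, so $\mu(C^J_{s,d})=\frac{r-s+1}r\,q_s=\frac1r$. Layer $s$ consists of the arrays for which $s$ is the first index with $\xi_{s,J_s}=1$. Such an index exists because $q_r=1$. This proves part 1.

Condition on layer $t$. The decoys of later steps miss it. The chosen decoys of steps $s\le t$ contain $\xi$ independently, with probabilities $q_s$. The product formula gives part 2.

For $t\ge s$, the fraction of layer $t$ covered only by the decoy of step $s$ is $\frac{r-t}r\cdot\frac{q_s}{1-q_s}=\frac{r-t}{r(r-s)}$. The measure in part 3 is therefore

$$\frac1r\sum_{t=s}^r\frac{r-t}{r(r-s)}=\frac{r-s+1}{2r^2}\ge\frac1{4r}.\qquad\square$$

### 5.2 The Instance with Unit Budgets

The groups are the pairs $(j,s)$ with $0\le j\le N$ and $s\in[r]$, each with budget one. The features to be covered form $N$ disjoint *territories*. Territory $j\in[N]$ consists of two copies of $\Omega$: a copy $\Omega_j$ with weights $\mu$, and a copy $\Omega_j'$ with weights $4\mu$.

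Fix points $\zeta_1,\dots,\zeta_N\in\Omega$, which Lemma 4 will choose. The instance is determined by keys $J^0,J^1,\dots,J^N$ and $K^1,\dots,K^N$. Let $R_j\subseteq\Omega_j$ be the union of the last $r/2$ layers of $J^j$. It has weight $\frac12$. Call territory $j$ *early* if $\zeta_j$ lies in one of the first $r/2$ layers of $J^0$, and *late* otherwise.

The stream consists of blocks of $D$ items, in three phases. Within each phase, the blocks arrive in lexicographic order of their groups.

1. For $j\in[N]$ and $s\le r/2$, a block arrives in group $(j,s)$. Its $d$-th item covers $C^{J^j}_{s,d}$ in $\Omega_j$.
2. For $s\in[r]$, a block arrives in group $(0,s)$. Its $d$-th item covers the union of the sets $R_j$ with $\zeta_j\in C^{J^0}_{s,d}$.
3. For $j\in[N]$ and $s\in[r]$, a block arrives in group $(j,s)$. Its $d$-th item covers $C^{K^j}_{s,d}$ in $\Omega_j'$ if territory $j$ is early, and covers nothing otherwise.

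The *hidden index* of a block is $J^j_s$, $J^0_s$, or $K^j_s$, according to its phase. The item with that index is *planted*, and the other items are *decoys*. The construction has the following property.

**(P)** The sets covered by the items of a block, and by all earlier items, do not depend on the hidden index of that block.

**Lemma 4.** *There is a constant $\gamma_0>0$ such that, for all large $N$ and $D=\lfloor2^{\gamma_0N}\rfloor$, the points $\zeta_j$ can be chosen so that the following hold for all keys.*

1. *Some feasible set has value at least $2.7495N$.*
2. *Every feasible set of decoys has value at most $1.345N$.*

*Proof.* For part 1, take all planted items of phase 2, the planted items of phase 1 for late territories, and the planted items of phase 3 for early territories. This set is feasible, and its phase-2 items cover every $R_j$. It gains $1$ from each late territory and $\frac92$ from each early one. If $\zeta_j$ is drawn from $\mu$, the expected gain from territory $j$ is $\frac{11}4$.

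For part 2, we first normalize a feasible set of decoys without decreasing its value.

- Add decoys until every group holds one.
- For a late territory $j$, replace the phase-3 items in the groups $(j,s)$ with $s\le r/2$ by phase-1 decoys. The removed items cover nothing.
- For an early territory, replace all phase-1 items by phase-3 decoys of the same groups. Each removed item covers weight $\frac1r$. By Lemma 3(3), each inserted item covers weight at least $4\cdot\frac1{4r}$ that no other item of the old or new set covers.

Say that territory $j$ is *hit* if a chosen phase-2 decoy covers $R_j$. Lemma 3(2) determines the gain of the normalized set from each territory. For fixed $J^0$ and fixed phase-2 decoy indices, the same lemma gives the probability of each case when $\zeta_j$ is drawn from $\mu$.

| Territory | Gain | Probability |
|---|---|---|
| late, not hit | $\frac38+\frac1{4r}$ | $\frac18-\frac1{4r}$ |
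| late, hit | $\frac58+\frac1{4r}$ | $\frac38+\frac1{4r}$ |
| early, not hit | $2+\frac2r$ | $\frac38-\frac1{4r}$ |
| early, hit | $\frac52+\frac2r$ | $\frac18+\frac1{4r}$ |

Indeed, in a late territory the phase-1 decoys cover $\sum_t\min\{t,r/2\}/r^2=\frac38+\frac1{4r}$, including half of $R_j$. In an early territory the phase-3 decoys cover $4\sum_tt/r^2=2+\frac2r$. The probability that $\zeta_j$ lies in layer $t$ and its territory is hit is $t/r^2$.

The expected gain per territory is thus $\frac{43}{32}+\frac{21}{16r}<1.3445$.

Now draw $\zeta_1,\dots,\zeta_N$ independently from $\mu$, and let $\delta=0.0005$. In both parts, the value is a sum of $N$ independent variables, each lying in an interval of length $4$. By Hoeffding's inequality, a deviation of $\delta N$ in the unwanted direction has probability at most $e^{-\delta^2N/8}$.

Apart from the points, the two sums depend only on $J^0$ and the $r$ phase-2 decoy indices. So there are at most $2D^{2r}$ bad events. With $\gamma_0=\delta^2/(32r)$, we have $2D^{2r}e^{-\delta^2N/8}<1$ for large $N$. Some choice of the points avoids all of them. $\square$

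### 5.3 General Budgets

We pass to larger budgets through the multilinear extension, in the manner of Vondrák's refinements [17]. An indexing argument then completes the proof.

*Proof of Theorem 5.* Put $N=\lfloor(l-1)/r\rfloor-1$ and $\kappa=\lfloor k/l\rfloor$, and take $D$ and the points from Lemma 4. Give each of the $(N+1)r<l$ groups of Section 5.2 the budget $\kappa$. Divide the rest of $k$ into positive budgets for the remaining groups, and fill those groups with items that cover nothing.

Replace each item $v$ of Section 5.2 by $\kappa$ consecutive *pieces*. For a set $S$, let $x_v$ be the fraction of the pieces of $v$ that it contains. Define

$$f(S)=\sum_{\text{features }y}\operatorname{weight}(y)\Big(1-\prod_{v\text{ covers }y}(1-x_v)\Big).$$

This is a weighted coverage function. To see this, split each feature evenly according to independent uniform labels $\pi_v\in[\kappa]$, one for each item $v$. Let the $a$-th piece of $v$ cover the parts with $\pi_v=a$ of the features that $v$ covers. Taking all pieces of the set in Lemma 4(1) shows that $\mathtt{OPT}\ge2.7495N$.

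Let $S$ be feasible. Independently in each group, choose at most one decoy, taking $v$ with probability $x_v$. Since $1-\sum x_v\le\prod(1-x_v)$, the expected value of this choice is at least the value of the decoy pieces in $S$. Lemma 4(2) and subadditivity give

$$f(S)\le1.345N+\sum_{v\text{ planted}}x_v\operatorname{val}(v),\tag{7}$$

where $\operatorname{val}(v)$ is the weight covered by $v$.

Choose all keys and tags independently and uniformly. We claim that, for the output of any algorithm with memory $M$, the planted item $v$ of every block satisfies

$$\mathbb E\,x_v\le\frac{M+2}{\kappa D}.\tag{8}$$

Fix a block. Condition on the algorithm's random bits, on all other key entries, and on all tags outside the block. By (P), the state at the end of the block is independent of its hidden index.

In the item model, the algorithm holds at most $M$ pieces of the block at that time. Each is planted with probability $1/D$, which gives (8).

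In the bit model, the output is determined by the state $a$ at the end of the block and by the hidden index. For each $a$ and each $d\in[D]$, continue the algorithm from $a$ with hidden index $d$, and record the tags that it outputs for the pieces of the $d$-th item. Thus $a$ determines at most one guess for each of the $\kappa D$ tags in the block.

Let $X_a$ be the number of correct guesses. For fixed $a$, the independence of the tags gives $\mathbb E\,2^{X_a}\le(1+1/n)^{\kappa D}\le e$. By Jensen's inequality,

$$\mathbb E\max_aX_a\le\log_2\sum_a\mathbb E\,2^{X_a}\le M+2.$$

Averaging over the hidden index, the algorithm outputs at most $(M+2)/D$ planted pieces of the block in expectation. This proves (8).

In phases 1, 2, and 3, $\operatorname{val}(v)$ is at most $\frac1r$, $\frac N2$, and $\frac4r$, respectively. Over all blocks, these bounds sum to $\frac N2+\frac{rN}2+4N\le1005N$. By (7) and (8),

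$$\mathbb E f(S)\le1.345N+1005N\cdot\frac{M+2}{\kappa D}.$$

A $0.49$-approximation has $\mathbb E f(S)\ge0.49\cdot2.7495N>1.347N$. Hence $M+2\ge10^{-6}\kappa D$. Since $\kappa\ge k/(2l)$ and $D=2^{\Omega(l)}$, we get $M\ge k\cdot2^{\gamma l}$ for a constant $\gamma>0$ and all sufficiently large $l$. $\square$

## 6 Conclusion

For every fixed $0<\varepsilon\le0.01$, the memory needed for a single-pass $(\frac12-\varepsilon)$-approximation to FSM lies between $k\cdot2^{\Omega(l)}$ and $k\cdot2^{O(l\log l)}$ items. In particular, memory polynomial in $k$ suffices when $l=O(\log k/\log\log k)$, and does not suffice when $l=\omega(\log k)$. For fixed $l$ and $p$, storing $O(k)$ items also gives the $p$-pass ratio $1-(\frac p{p+1})^p-\varepsilon$ previously known for a cardinality constraint.

These results are theoretical, and the dependence on $\varepsilon$ is too large for a direct implementation. It remains open to reduce that dependence, to close the factor $\log l$ between the two exponents, and to prove a corresponding memory lower bound for $p\ge2$ passes.
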